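# Superlinear Speedups in Cooperative Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax regret of a network of agents that face a common adversarial sequence of smooth, possibly nonconvex losses under bandit feedback. For $\beta$-Hölder losses on $[0,1]^k$, every fixed connected network of $N$ independently activated agents has minimax regret $T^{(\beta+k_N)/(2\beta+k_N)}$ up to logarithmic factors, where $k_N=\max\{0,\,k-2\min(N-1,\beta)\}$. This is the single-agent rate in dimension $k_N$: each further agent removes two dimensions, until the smoothness or the dimension is used up. If only one agent is active per round, no network improves the single-agent exponent. Our bounds are non-asymptotic and cover all activation probabilities, and the delay enters the upper bound additively. We also show that, at every level of observation noise, constantly many simultaneous agents make an adversarial sequence as easy as one fixed function, up to the full-information regret.

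**Keywords:** multiagent learning, nonconvex bandits, multi-point feedback, minimax regret, online learning with delays

## 1. Introduction

Learning systems are often replicated over machines that act at the same moment. Think of ad servers tuning a few continuous auction parameters. The market changes unpredictably, but servers that act simultaneously face the same market. Each sees the outcome of its own choice and hears about the others after a delay.

Cesari and Della Vecchia (2021) model this by a graph of agents. At time $t$, each agent $v$ in a random active set $\mathcal A_t$ plays a point $x_t(v)\in\mathcal X$ and pays $\ell_t(x_t(v))$. With $Q=\mathbb E|\mathcal A_t|$, the network regret is

$$R_T=\mathbb E\sum_{t=1}^T\sum_{v\in\mathcal A_t}\ell_t(x_t(v))-Q\min_{x\in\mathcal X}\sum_{t=1}^T\ell_t(x).\tag{1}$$

They ask how much sharing feedback can reduce (1), and they give a reduction to a single agent with delays. Under partial feedback, their reduction works only when one agent is active per round. They attribute this to a technical obstacle: with multiple activations, fragments of the same loss arrive at different times.

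We show that the two activation models have different minimax exponents, because fragments of one loss can be worth far more than the same number of observations of different losses. An adversary can hide the best action from one agent by adding a random constant to each loss. Two agents cancel the constant by subtraction. The adversary can then add a random affine function, which three collinear agents cancel, and so on. We prove that neither side can do better than this. For example, with $\beta=3$ and $k=6$, the minimax rates on a connected network are as follows, up to logarithmic factors.

| Number of agents | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|
| Single activation | $T^{3/4}$ | $T^{3/4}$ | $T^{3/4}$ | $T^{3/4}$ |
| Multiple activations | $T^{3/4}$ | $T^{7/10}$ | $T^{5/8}$ | $T^{1/2}$ |

There are two difficulties. First, agents pay for their queries, so ordinary finite differences are too expensive: the segment between two good actions may contain only bad ones. We place all agents but one very close to a good action and the last one at another good action. The lower-order terms are then removed by projections adapted to the learner's current distribution. Second, the lower bound must defeat every configuration of queries, however degenerate. Kergin interpolation does this.

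Section 3 builds the estimators for a single learner. Section 4 runs them on a network and gives the upper and lower bounds, which Sections 4.1 and 4.2 specialize to the two activation models. Section 5 treats noisy feedback and general loss classes.

## 2. Related work

Cooperative nonstochastic bandits go back to Awerbuch and Kleinberg (2008a). Cesa-Bianchi et al. (2019) introduced delays given by graph distances, and Bar-On and Mansour (2019) organized the agents around leaders, as we do. Ito et al. (2020) treated linear losses. Stochastic activations were studied by Cesa-Bianchi et al. (2020), Cesari and Della Vecchia (2021), and Cesa-Bianchi et al. (2024). In these works the speedup is at most linear: $N$ agents do no better than one agent given $NT$ rounds, and the exponent of $T$ is unchanged.

For one agent, the rate $T^{(\beta+k)/(2\beta+k)}$ is familiar from continuum-armed bandits (Kleinberg, 2004; Liu et al., 2021). A fixed Hölder function can be minimized to accuracy $n^{-\beta/k}$ with $n$ exact queries (Novak, 1988). Multi-point feedback is well understood for convex losses (Agarwal et al., 2010; Duchi et al., 2015), where one query already permits $\sqrt T$ regret (see Bakhtiari et al., 2026).

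The closest work is by Eldowa et al. (2026), who use two coupled actions per round to improve the rates for Lipschitz bandits. Eldowa and Gaillard (2026) study a contextual version. The Lipschitz two-point setting corresponds to $\beta=1$ with two always-active agents and no delay, and we claim no novelty for that case. Our probe of order one is a coupling of the same kind.

We borrow several other ideas. Estimating differences across scales is the principle of multilevel Monte Carlo (Heinrich and Sindambiwe, 1999) and algorithmic chaining (Cesa-Bianchi et al., 2017). Optimistically biased estimates appear in Auer et al. (2002), interleaved instances in Weinberger and Ordentlich (2002), and lower bounds with noise shared among actions in Cohen et al. (2017).

Our main result, Theorems 5 and 6, covers every smoothness, every number of agents, and all activation probabilities. For a set $U$ of agents, let $n_U=|\mathcal A_t\cap U|$ and $Q_U=\mathbb E\,n_U$, and define

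$$\Lambda_U(h)=\mathbb E\Big[n_U\,h^{-2\min(n_U-1,\beta)}\Big],\qquad \varepsilon_U=\sup_{0<h\le1}\min\Big\{h^\beta,\ \big(Th^k\Lambda_U(h)\big)^{-1/2}\Big\}.\tag{2}$$

Here $\Lambda_U(h)$ is the number of isolated observations that one round is worth at spatial scale $h$. A linear speedup would correspond to $\Lambda_U\equiv Q_U$. On a network with agent set $\mathcal V$ and radius $d$, and for $QT\ge1$, the minimax regret $R_T^*$ satisfies

$$\Omega\Big(QT\varepsilon_{\mathcal V}+Q\sqrt T\Big)\le R_T^*\le\widetilde O\Big(QT\varepsilon_{\mathcal V}+Q\sqrt{(d+1)T}\Big).$$

The bounds agree up to logarithms whenever $d=O(1+T\varepsilon_{\mathcal V}^2)$. We do not determine the dependence on larger radii.

## 3. Single learner with differences of losses

Let $\mathcal X=[0,1]^k$, $\beta>0$, $m=\lceil\beta\rceil$, and $\theta=\beta-m+1\in(0,1]$. The class $\mathcal F$ consists of the functions on $\mathcal X$ whose partial derivatives of orders $0,\dots,m-1$ are at most 1 in absolute value, and whose derivatives of order $m-1$ are $\theta$-Hölder with constant 1. Unless stated otherwise, $c,C>0$ depend only on $\beta$ and $k$ and may change between lines.

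For $1\le r\le m$, let $P_x^r\ell$ be the Taylor polynomial of degree $r-1$ of $\ell\in\mathcal F$ at $x$. Then

$$|\ell(y)-P_x^r\ell(y)|\le C\|y-x\|^{\min(r,\beta)}.\tag{3}$$

Let $\mathcal Y\subset\mathcal X$ be the uniform grid with spacing $1/\lceil T^{1/\theta}\rceil$. Rounding to $\mathcal Y$ changes any loss by at most $C/T$, and $\ln|\mathcal Y|\le C\ln(3T)$.

The dyadic cubes of side $2^{-j}$ partition $\mathcal Y$ into *cells of level $j$*, with boundary ties broken arbitrarily. Let $\mathcal P_j$ be the space of functions on $\mathcal Y$ that agree on each such cell with a polynomial of degree less than $m$. Its dimension is at most $\nu2^{jk}$, where $\nu=\binom{k+m-1}{k}$. The three lemmas of this section are proved in Appendix A.

### 3.1 Exponential weights with inexact estimates

Fix $f_1,\dots,f_n:\mathcal Y\to[-1,1]$. At step $i$, the learner announces a distribution $p_i$ and receives a random function $g_i$. It also knows nonnegative functions $b_i,u_i$, determined by the past, such that conditionally on the past

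$$|\mathbb E g_i(z)-f_i(z)|\le b_i(z),\qquad \operatorname{Var}g_i(z)\le u_i(z),\qquad \langle p_i,b_i\rangle\le\bar b,\qquad\langle p_i,u_i\rangle\le\bar u.$$

**Algorithm 1** (Exponential weights with margins)

**input:** $\gamma\in(0,1/2]$ and $\eta=\min\big\{1,\sqrt{\ln|\mathcal Y|/(n(\bar u+4))}\big\}$

For $i=1,\dots,n$:

1. Let $w_i\propto\exp(-\eta\sum_{i'<i}\tilde g_{i'})$, and announce $p_i=(1-\gamma)w_i+\gamma/|\mathcal Y|$.
2. Receive $g_i$ and set $a_i=b_i+\eta(u_i+4)$.
3. If $a_i(z)>1$, set $\tilde g_i(z)=-1$. Otherwise, obtain $\tilde g_i(z)$ by clipping $g_i(z)$ to $[-1/\eta,1/\eta]$ and subtracting $a_i(z)$.

**Lemma 1** *Algorithm 1 satisfies*
$$\mathbb E\sum_i\langle p_i,f_i\rangle-\min_z\sum_if_i(z)\le17\sqrt{n(\bar u+4)\ln|\mathcal Y|}+4n\bar b+2\gamma n.$$

### 3.2 Estimating a loss from probes

Fix a positive distribution $p$ on $\mathcal Y$ and subspaces $H_0,\dots,H_J$ of $L^2(p)$. Let $\Pi_j$ be the orthogonal projection onto $H_j$, with $H_{-1}=\{0\}$. We write operators through their kernels, $Af(z)=\sum_yp(y)A(z,y)f(y)$. Define

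$$A_j=\Pi_J\Pi_{J-1}\cdots\Pi_j(I-\Pi_{j-1}),\qquad\kappa_j(z)=\sum_yp(y)A_j(z,y)^2,\qquad\lambda(z)=\sum_yp(y)|\Pi_J(z,y)|.$$

A random pair $(Y,Z)\in\mathcal Y\times\mathbb R$ is a *probe of $\ell$ modulo $H$*, with *error* $\delta$ and *size* $s$, if $Y\sim p$ and there is $P\in H$ such that, for all $y$,

$$\big|\mathbb E[Z\mid Y=y]-\ell(y)+P(y)\big|\le\delta,\qquad\mathbb E[Z^2\mid Y=y]\le s^2.$$

The learner does not need to know $P$.

**Lemma 2**

*(a) $\sum_jA_j=\Pi_J$ and $\langle p,\kappa_j\rangle\le\dim H_j$.*

*(b) For a probe modulo $H_{j-1}$, the variable $A_j(z,Y)Z$ has mean within $\delta\sqrt{\kappa_j(z)}$ of $A_j\ell(z)$ and second moment at most $s^2\kappa_j(z)$.*

*(c) Suppose that $H_J$ is a direct sum of spaces of dimension at most $\nu$ supported on disjoint cells, and that $\ell$ is within $e$ of $H_J$ in the supremum norm. Then $|\ell-\Pi_J\ell|\le e(1+\lambda)$ pointwise, and $\langle p,\lambda\rangle\le\sqrt\nu$.*

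The *collinear probe of order $r$* uses $r+1$ values of the same loss. For $r=0$, draw $Y\sim p$ and set $Z=\ell(Y)$. This is a probe modulo any subspace, with error 0 and size 1.

For $1\le r\le m$, a level $j\ge1$, and a spacing $0<\tau\le1/m$, draw a cell $S$ of level $j-1$ with probability $p(S)$. Then draw $X,Y$ independently from $p(\cdot\mid S)$. The points of the probe are $Y$ and $X_i=X+i\tau(Y-X)$ for $0\le i<r$, and

$$Z=\ell(Y)-\sum_{i=0}^{r-1}\omega_i\,\ell(X_i),\qquad \omega_i=\prod_{0\le i'<r,\ i'\ne i}\frac{1-i'\tau}{(i-i')\tau}.$$

Thus $Z$ is the error made by extrapolating from the points near $X$ to $Y$.

**Lemma 3** *For $\ell\in\mathcal F$, this is a probe modulo $\mathcal P_{j-1}$ with error $C\tau^\theta$ and size $C2^{-j\min(r,\beta)}$. Each of its points has expected loss at most $\langle p,\ell\rangle+C\tau^\theta$.*

## 4. From a single learner to cooperative multi-agent

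Let $G=(\mathcal V,\mathcal E)$ be an undirected graph on $N$ agents, and let $\alpha_d$ be the largest number of agents at pairwise distances greater than $d$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in\mathcal F$. In round $t$:

1. Each $v\in\mathcal A_t$ plays $x_t(v)$, without knowing who else is active, and observes $\ell_t(x_t(v))$.
2. All agents exchange messages with their neighbours, so information crosses one edge per round.

**Activations.** The sets $\mathcal A_t$ are i.i.d., with $\mathbb P(v\in\mathcal A_t)=q(v)>0$. Under *single activation*, exactly one agent is active, so $Q=1$. Under *multiple activations*, agents are active independently of each other.

The agents know $G,q,T,\beta$. We write $R_T^*$ for the infimum over algorithms of the worst-case value of (1), and set $L=\ln((Q+3)T)$.

**Teams.** A probe of order $r$ has $r+1$ roles, one for each point. A *team* attempts it by giving each member an independent uniform role. The attempt is *complete* if every role is held by an active agent. Write $\rho_r$ for the probability of this event, which may depend on the team.

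For a set $U$ of agents, put $\mu_r=\mathbb E[n_U\mathbb I\{n_U>r\}]$. Considering $r=\min(n_U-1,m)$ in (2) gives

$$\max_{0\le r\le m}\mu_rh^{-2\min(r,\beta)}\le\Lambda_U(h)\le(m+1)\max_{0\le r\le m}\mu_rh^{-2\min(r,\beta)}.\tag{4}$$

**Lemma 4** *The set $U$ can be split into some number $M$ of teams, with mutually independent activations, such that $M\rho_r\ge c\mu_r$ for every team and every $0\le r\le m$. If $Q_U\ge2m+2$, then moreover $M\rho_r\ge cQ_U$.*

**Proof** If more than $r$ members are active, the attempt is complete with probability at least $(r+1)^{-(r+1)}$.

If $Q_U<2m+2$, use one team. It suffices to show that $\mu_r\le(r+1+Q_U)\mathbb P(n_U>r)$. This is immediate under single activation. Under multiple activations, inspect the agents in order until $r+1$ active ones are found. The remaining agents contribute at most $Q_U$ in expectation.

If $Q_U\ge2m+2$, the activations are independent. Greedily form teams with total activation probability in $[2m+2,2m+3)$, and add the leftover agents to the last team. Then $M\ge Q_U/(4m+5)$. By the Chernoff bound, each team has more than $m$ active members with probability at least $1-e^{-1/2}$. Finally, $\mu_r\le Q_U$. ∎

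A *cluster of radius $d$* is a set of agents with a leader within distance $d$ of all of them.

**Algorithm 2** (Cooperative probing in a cluster $U$ with $\varepsilon_U<1$)

**parameters:**

- $J$ is the largest integer with $2^{-J\beta}>\varepsilon_U$, and $H_j=\mathcal P_j$ for $0\le j\le J$.
- $r_j$ attains the maximum in (4) at $h=2^{-j}$, with $r_0=0$.
- $\tau=\min\{1/m,\ (\varepsilon_U2^{-Jk}/(J+1))^{1/\theta}\}$ and $B=2d+2$.

Time is split into blocks of $B$ rounds. The first block only delivers initial instructions, and agents play arbitrarily in it. The leader serves the later blocks alternately with two instances of Algorithm 1, each with $\gamma=1/(2T)$. In a block whose instance announces $p$:

1. Independently for each round and team, the leader draws a uniform $j\in\{0,\dots,J\}$, the points of a collinear probe of level $j$ and order $r_j$, and the roles. It sends these in advance.
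2. Each active agent plays the point of its role and reports the loss.
3. Each complete attempt contributes the function $(J+1)\rho_{r_j}^{-1}A_j(\cdot,Y)Z$. Other attempts contribute zero.
4. The instance receives the sum $g$ of all contributions divided by $MB$.

A round trip to the leader takes at most $2d$ rounds. Hence all fragments of every loss in a block arrive in time for the next block of the same instance.

**Theorem 5** *Partition the agents into clusters of radius $d$. Run Algorithm 2 in each cluster with $\varepsilon_U<1$, and play arbitrarily in the others. In both activation models,*
$$R_T\le C\sum_UQ_U\Big(T\varepsilon_UL^{3/2}+\sqrt{(d+1)TL}\Big).$$

**Proof** The regret of a cluster $U$ is at most $2Q_UT$, so assume $\varepsilon_U<1$ and $B\le T$. Taking $h=1$ in (2) gives $\varepsilon_U\ge(Q_UT)^{-1/2}$, hence $J\le CL$. For $j\le J$ we have $2^{-j\beta}>\varepsilon_U$, so the minimum in (2) at $h=2^{-j}$ is its second term. Therefore

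$$2^{-J\beta}\le2^\beta\varepsilon_U,\qquad\frac{2^{jk}}{\Lambda_U(2^{-j})}\le T\varepsilon_U^2\quad(0\le j\le J).\tag{5}$$

Fix a block and condition on the past of its instance. Let $f$ be the average loss of the block, padding the last block with zero losses. Given the level, completeness of an attempt is independent of its points, so the factor $(J+1)/\rho_{r_j}$ corrects exactly for both the level and the completeness. By (3), every loss is within $C2^{-J\beta}$ of $\mathcal P_J$. Lemmas 2 and 3 now give

$$|\mathbb Eg(z)-f(z)|\le b(z):=C2^{-J\beta}(1+\lambda(z))+C\tau^\theta\sum_j\sqrt{\kappa_j(z)}.$$

The same lemmas, followed by Lemma 4 and (4), bound the second moment of one contribution by

$$C(J+1)\sum_j\frac{2^{-2j\min(r_j,\beta)}\kappa_j(z)}{\rho_{r_j}}\le C(J+1)M\sum_j\frac{\kappa_j(z)}{\Lambda_U(2^{-j})}.$$

The $MB$ contributions are independent, so

$$\operatorname{Var}g(z)\le u(z):=\frac{C(J+1)}B\sum_j\frac{\kappa_j(z)}{\Lambda_U(2^{-j})}.$$

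The leader can compute $b$ and $u$ from $p$. By Lemma 2, (5), and the choice of $\tau$, we may take $\bar b=C\varepsilon_U$ and $\bar u=CL^2T\varepsilon_U^2/B$.

Each instance makes at most $2T/B$ steps. Apply Lemma 1 to both, multiply by $B$, and write $p(t)$ for the distribution used in round $t$. For all $z\in\mathcal Y$,

$$\mathbb E\sum_{t>B}\big(\langle p(t),\ell_t\rangle-\ell_t(z)\big)\le C\big(T\varepsilon_UL^{3/2}+\sqrt{BTL}\big).$$

An agent's activation is independent of its assigned point. By Lemma 3, the expected loss of the cluster in round $t>B$ is therefore at most $Q_U(\mathbb E\langle p(t),\ell_t\rangle+C\varepsilon_U)$. The first block adds at most $2Q_UB\le2Q_U\sqrt{BT}$ to the regret, and rounding the comparator adds $CQ_U$. Summing over clusters concludes the proof. ∎

The lower bound is proved in Appendix B.

**Theorem 6** *In both activation models, on every network, if $QT\ge1$ then*
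$$R_T^*\ge cQ\big(T\varepsilon_{\mathcal V}+\sqrt T\big).$$
*This holds even if all agents know all past feedback and the current active set.*

### 4.1 Cooperative learning with single agent activation

Take as leaders a maximal set of agents at pairwise distances greater than $d$, and assign each agent to a nearest leader. This gives at most $\alpha_d$ clusters of radius $d$.

**Corollary 7** *Under single activation, for every network and every $d$,*
$$c\,T^{\frac{\beta+k}{2\beta+k}}\le R_T^*\le C\Big(\alpha_d^{\frac\beta{2\beta+k}}\,T^{\frac{\beta+k}{2\beta+k}}L^{3/2}+\sqrt{(d+1)TL}\Big).$$

**Proof** Here $\Lambda_U\equiv Q_U$, so $\varepsilon_U=\min\{1,(Q_UT)^{-\beta/(2\beta+k)}\}$. Apply Theorems 5 and 6, using Jensen's inequality and $\sum_UQ_U=1$. ∎

### 4.2 Cooperative learning with multiple agents activation

Recall that $k_N=\max\{0,\,k-2\min(N-1,\beta)\}$.

**Corollary 8** *If all $N$ agents are always active on a network of radius $d$, then*
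$$c\Big((NT)^{\frac{\beta+k_N}{2\beta+k_N}}+N\sqrt T\Big)\le R_T^*\le C\Big((NT)^{\frac{\beta+k_N}{2\beta+k_N}}L^{3/2}+N\sqrt{(d+1)TL}\Big).$$
*For every fixed connected network and all fixed positive probabilities of independent activation, $R_T^*=\widetilde\Theta\big(T^{(\beta+k_N)/(2\beta+k_N)}\big)$ as $T\to\infty$.*

**Proof** Let $r=\min(N-1,\beta)$, so that $\Lambda_{\mathcal V}(h)=Nh^{-2r}$. If $k>2r$, the two terms in (2) cross at $h^{2\beta+k-2r}=1/(NT)$. Otherwise both are nondecreasing and the supremum is attained at $h=1$. In either case $\varepsilon_{\mathcal V}=(NT)^{-\beta/(2\beta+k_N)}$. Apply Theorem 6, and Theorem 5 with one cluster. For general probabilities, $\Lambda_{\mathcal V}(h)$ lies between $Nh^{-2r}\prod_vq(v)$ and $Nh^{-2r}$. ∎

Thus, for every $N$, there is a class on which the $N$-th agent strictly improves the exponent. Also, the single-agent rate does not determine the cooperative one. The classes $(\beta,k)=(1,2)$ and $(2,4)$ both have single-agent rate $T^{3/4}$, but their two-agent rates are $T^{1/2}$ and $T^{2/3}$. So no reduction whose guarantee depends only on the single-agent rate can be tight under multiple activations.

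**Corollary 9** *Suppose that all agents are always active, every connected component has more than $m$ agents, and $d\ge2m$. With $a=\min(\beta/k,1/2)$,*
$$R_T^*\le C\big(\alpha_d^{\,a}(NT)^{1-a}L^{3/2}+N\sqrt{dTL}\big).$$

**Proof** Each cluster of Section 4.1 contains the ball of radius $m$ around its leader, so it has more than $m$ agents. Hence $\varepsilon_U=(|U|T)^{-a}$. Apply Theorem 5 and Jensen's inequality. ∎

Formula (2) also shows when rare coincidences begin to matter.

**Corollary 10** *Let $\beta\ge k/2$ be an integer, $N>\beta$, and $q(v)=Q/N$ with $1/T\le Q\le1$. On a clique with independent activations,*
$$R_T^*=\widetilde\Theta\Big(\min\big\{(QT)^{\frac{\beta+k}{2\beta+k}},\ Q^{-k/4}\sqrt{QT}\big\}\Big).$$

**Proof** The binomial law gives $\mu_r\asymp Q^{r+1}$ for $r\le\beta$. By (4), $\Lambda_{\mathcal V}(h)\asymp Q\max(1,Q/h^2)^\beta$. With this expression, the second term in (2) is largest at $h=\sqrt Q$. The supremum is therefore attained at $h=\max\{\sqrt Q,(QT)^{-1/(2\beta+k)}\}$, and the resulting value of $QT\varepsilon_{\mathcal V}$ dominates $Q\sqrt T$. ∎

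The same rates hold for kernel bandits, as shown in Appendix B.

**Corollary 11** *For non-integer $\beta$, the displayed bounds of Corollary 8 also hold for the unit ball of the Sobolev space $H^{\beta+k/2}(\mathcal X)$. Up to equivalence of norms, this is the reproducing kernel Hilbert space of the Matérn kernel of smoothness $\beta$.*

## 5. Multiple agents activation with noisy feedback

The collinear probe amplifies measurement errors. A larger team, still of constant size, avoids this and needs no geometry on the action set. In this section, activations are independent, the network has radius $d$, and each observation is corrupted by independent $\mathcal N(0,\sigma^2)$ noise with known $\sigma\in[0,1]$. The proofs are in Appendix C.

**Theorem 12** *Let $\mathcal Y$ be any finite action set with features $\phi:\mathcal Y\to\mathbb R^\nu$, and let the losses take values in $[-1,1]$. For $j=0,\dots,J$, suppose that a partition of $\mathcal Y$ into $K_j$ cells is given, and that on each cell every loss is uniformly within $e_j$ of a linear function of $\phi$. Put $e_{-1}=1$ and $L'=\ln(3T|\mathcal Y|)$. If $Q\ge2\nu+2$, there is an algorithm with*
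$$R_T\le CQ\Big(Te_J+\sqrt{(d+1)TL'}\Big)+C(J+1)L'^{\,3/2}\max_{0\le j\le J}(e_{j-1}+\sigma)\sqrt{K_jQT},$$
*where $C$ depends only on $\nu$.*

**Corollary 13** *For the class $\mathcal F$ and $Q\ge2\binom{k+m-1}k+2$, let*
$$\varepsilon(\sigma)=\max\Big\{(QT)^{-\beta/k},\ \big(\sigma^2/(QT)\big)^{\beta/(2\beta+k)}\Big\}.$$
*Then*
$$cQ\big(T\varepsilon(\sigma)+\sqrt T\big)\le R_T^*\le CL^{5/2}Q\big(T\varepsilon(\sigma)+\sqrt{(d+1)T}\big).$$

The quantity $\varepsilon(\sigma)$ is the classical accuracy of minimizing one fixed function with $QT$ queries at noise level $\sigma$. Against a lone agent, an adversary acts like noise of constant variance even when $\sigma=0$. Against a team, it costs only the full-information term. The rate for smaller teams at intermediate noise levels remains open.

## Appendix A. Analysis of the single learner

**Proof of Lemma 1** If $\eta=1$, the bound exceeds $2n$ and is trivial. Otherwise, fix a step and a point, and condition on the past.

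If $a\le1$, then $|\mathbb Eg|\le2$, so $\mathbb Eg^2\le u+4$. Clipping changes $g$ by at most $\eta g^2$, so the clipped value has mean within $a$ of $f$. Consequently

$$0\le f-\mathbb E\tilde g\le2a,\qquad\mathbb E\tilde g^2\le3(u+4),\qquad\eta\tilde g\ge-2.$$

These inequalities also hold if $a>1$, where $\tilde g=-1$.

Since $e^{-x}\le1-x+2x^2$ for $x\ge-2$, telescoping the logarithm of the total weight gives, for every $z$,

$$\sum_i\big(\langle w_i,\tilde g_i\rangle-\tilde g_i(z)\big)\le\frac{\ln|\mathcal Y|}\eta+2\eta\sum_i\langle w_i,\tilde g_i^2\rangle.$$

Taking expectations and using $w_i\le2p_i$, we get

$$\mathbb E\sum_i\big(\langle w_i,f_i\rangle-f_i(z)\big)\le\frac{\ln|\mathcal Y|}\eta+4n\bar b+16\eta n(\bar u+4).$$

Replacing $w_i$ by $p_i$ adds at most $2\gamma n$. Substituting $\eta$ gives the claim. ∎

**Proof of Lemma 2** (a) The sum telescopes. The operator $A_j$ is a contraction of rank at most $\dim H_j$, and $\langle p,\kappa_j\rangle$ is its squared Hilbert–Schmidt norm.

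(b) The mean is $A_j$ applied to $y\mapsto\mathbb E[Z\mid Y=y]$, evaluated at $z$. Since $A_j$ annihilates $H_{j-1}$, the first claim follows from Cauchy–Schwarz. The second follows by conditioning on $Y$.

(c) If $P\in H_J$ and $|\ell-P|\le e$, then $\ell-\Pi_J\ell=(I-\Pi_J)(\ell-P)$, which gives the pointwise bound. The kernel of $\Pi_J$ is block diagonal, and each block is a projection of rank at most $\nu$. By Cauchy–Schwarz, each cell $S$ satisfies
$$\sum_{y,z\in S}p(y)p(z)|\Pi_J(z,y)|\le p(S)\sqrt\nu.$$
Now sum over cells. ∎

**Proof of Lemma 3** The $\omega_i$ are the Lagrange weights for extrapolating from $0,\tau,\dots,(r-1)\tau$ to $1$, and $|\omega_i|\le\tau^{-(r-1)}$. Along the line through $X$ and $Y$, the polynomial $P_X^r\ell$ has degree less than $r$, so it is extrapolated exactly. Hence

$$Z=\ell(Y)-P_X^r\ell(Y)-\sum_i\omega_i\,(\ell-P_X^r\ell)(X_i).$$

By (3), the last sum is at most

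$$C\tau^{\min(r,\beta)-r+1}2^{-j\min(r,\beta)}\le C\tau^\theta2^{-j\min(r,\beta)}$$

in absolute value. Applying (3) also to the first difference gives the size.

Given $Y=y$ in a cell $S$, the law of $X$ is $p(\cdot\mid S)$. Thus $y\mapsto\mathbb E[P_X^r\ell(y)\mid Y=y]$ is a single polynomial on each cell and belongs to $\mathcal P_{j-1}$. This gives the error.

Finally, $X$ and $Y$ both have law $p$, and $|\ell(X_i)-\ell(X)|\le C\tau^\theta$. ∎

## Appendix B. Analysis of the lower bound

### B.1 Interpolation and Hellinger distance

The next lemma is due to Kergin (1980), and the formula in its proof to Micchelli (1980). Its constant does not depend on how close the points are.

**Lemma 14** *Let $r\le m$, let $\psi$ be smooth, and let $x_0,\dots,x_r\in\mathcal X$. Some polynomial of degree at most $r$ agrees with $\psi$ at these points and has coefficients bounded by $C\max_{|a|\le r}\|\partial^a\psi\|_\infty$.*

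**Proof** Let $\int_{[y_0,\dots,y_j]}F$ be the integral of $F(\sum_is_iy_i)$ over the weights $s_i\ge0$ with $\sum_is_i=1$, with respect to $ds_1\cdots ds_j$. For $j=0$ it means $F(y_0)$. The fundamental theorem of calculus gives

$$\int_{[x_0,\dots,x_{j-1},x]}F-\int_{[x_0,\dots,x_j]}F=\int_{[x_0,\dots,x_j,x]}\partial_{x-x_j}F.$$

Fix $x$ and apply this for $j=0,\dots,r$ to $F_j=\partial_{x-x_0}\cdots\partial_{x-x_{j-1}}\psi$. We obtain

$$\psi(x)=\sum_{j=0}^r\int_{[x_0,\dots,x_j]}F_j+\int_{[x_0,\dots,x_r,x]}F_{r+1}.$$

The sum is a polynomial in $x$ with the stated degree and coefficients. The last term vanishes at each $x=x_i$, because one of its directions of differentiation is then zero. ∎

Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It does not increase under measurable maps. We use two further facts.

First, if two laws of a finite sequence have successive conditional laws $P_t$ and $P_t'$, then (Foster et al., 2024)

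$$\mathrm{Hel}^2(P,P')\le7\,\mathbb E_P\sum_t\mathrm{Hel}^2(P_t,P_t').\tag{6}$$

Second, let $\xi$ have independent coordinates with density $\cos^2(\pi s/2)$ on $[-1,1]$. The square root of this density, extended by zero, is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. Since $\mathrm{Hel}^2$ is subadditive over products, every vector $w$ satisfies

$$\mathrm{Hel}^2(\xi,\xi+w)\le\tfrac{\pi^2}4\|w\|^2.\tag{7}$$

### B.2 Proof of Theorem 6

Take $\ell_t(x)=\pm c(x_1-1/2)$ with independent uniform signs. Every algorithm has expected loss zero, while the best fixed point has expected total loss at most $-c\sqrt T$. This gives the term $cQ\sqrt T$.

For the other term, write $\Lambda=\Lambda_{\mathcal V}$. Replacing $h$ by $1/\lceil2/h\rceil$ changes both terms in (2) by constant factors. So it suffices to treat scales $h$ for which $1/h\ge2$ is an integer.

**The losses.** Split $\mathcal X$ into $K=h^{-k}\ge2$ cubes. Fix a smooth $[0,1]$-valued function supported in the interior of the unit cube and equal to 1 at its centre. Let $\psi_i$ be its rescaled copy on cube $i$. Its derivatives of order $r\le m$ are bounded by $Ch^{-r}$.

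For $0<e\le h^\beta$, environment $i$ has losses

$$\ell_t(x)=c_0\Big(\sum_{|a|\le m}\xi_{t,a}x^a+h^\beta\sum_{i'=1}^K\zeta_{t,i'}\psi_{i'}(x)-e\,\psi_i(x)\Big).$$

All coefficients $\xi,\zeta$ are independent with the density above. Environment 0 omits the last term.

The bumps have disjoint supports. Hence the derivatives of order $m-1$ of their weighted sum are bounded by $Ch^\theta$ and are $Ch^{\theta-1}$-Lipschitz, so they are $\theta$-Hölder with constant $C$. The lower derivatives are bounded by $C$. Thus $\ell_t\in\mathcal F$ surely, for a small constant $c_0$.

**Information in one round.** Let $\mathbb P_i$ be the joint law of the algorithm's randomness, the activations, and the feedback in environment $i$. Condition on the algorithm's randomness, the past, and the current active set, of size $n$. The $n$ points played are then fixed. If none lies in cube $i$, the feedback has the same law in environments 0 and $i$. Otherwise there are two cases.

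- If $n-1\le\beta$, Lemma 14 gives a polynomial with coefficient norm at most $Ceh^{-(n-1)}$ that agrees with $e\psi_i$ at all $n$ points. The feedback of environment $i$ is that of environment 0 with $\xi_t$ shifted by a vector of this norm.
- If $n-1>\beta$, it is the feedback of environment 0 with $\zeta_{t,i}$ shifted by $-eh^{-\beta}$.

By (7), the conditional squared Hellinger distance is at most

$$Ce^2h^{-2\min(n-1,\beta)}\,\mathbb I\{\text{some point lies in cube }i\}.\tag{8}$$

At most $n$ cubes are visited in the round. Hence (6) gives

$$\frac1K\sum_{i=1}^K\mathrm{Hel}^2(\mathbb P_0,\mathbb P_i)\le Ce^2\,Th^k\Lambda(h).$$

Take $e=c\min\{h^\beta,(Th^k\Lambda(h))^{-1/2}\}$, with $c$ small enough that the average of $\mathrm{Hel}(\mathbb P_0,\mathbb P_i)$ is at most $1/12$.

**The regret.** Let $W$ count all plays, and let $W_i$ count those in cube $i$. In every environment, $\mathbb EW=QT$ and $\mathbb EW^2\le(QT)^2+QT\le2(QT)^2$. By Cauchy–Schwarz,

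$$\mathbb E_iW_i-\mathbb E_0W_i\le\mathrm{Hel}(\mathbb P_0,\mathbb P_i)\sqrt{2\mathbb E_iW^2+2\mathbb E_0W^2}\le3QT\,\mathrm{Hel}(\mathbb P_0,\mathbb P_i).$$

So the average of $\mathbb E_iW_i$ is at most $QT/K+QT/4\le3QT/4$.

The random coefficients have mean zero. The expected regret against the centre of cube $i$ is therefore at least $c_0e(QT-\mathbb E_iW_i)$, whose average over $i$ is at least $c_0eQT/4$. Some deterministic loss sequence attains this much. Optimizing over $h$ concludes the proof. ∎

### B.3 Proof of Corollary 11

The Sobolev embedding places the unit ball inside $C\mathcal F$, which gives the upper bound.

For the lower bound, delete the $\zeta$ terms from the construction above. The losses then lie in the Sobolev ball for small $c_0$, because $\|\psi_i\|_{H^{\beta+k/2}}\le Ch^{-\beta}$. The linear losses giving $cN\sqrt T$ also lie in it. If $N-1\le\beta$, the proof never used $\zeta$ and applies unchanged.

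If $N-1>\beta$, replace (8) by twice its indicator. Then $\sum_i\mathrm{Hel}^2(\mathbb P_0,\mathbb P_i)\le14NT$. Take $K$ of order $NT$, with a sufficiently large constant, and $e=h^\beta$. The last step of the proof gives regret $c(NT)^{1-\beta/k}$, which is the claimed term when $k>2\beta$. When $k\le2\beta$, the claimed term is dominated by $N\sqrt T$. ∎

## Appendix C. Analysis of noisy feedback

**Lemma 15** *In the setting of Theorem 12, let $\min_yp(y)\ge1/(2T|\mathcal Y|)$. For each $j$ there are a subspace $H_j$ of dimension at most $CL'K_j$ and a probe modulo $H_j$ with error 0 and size $C\sqrt{L'}(e_j+\sigma)$. The probe uses noisy values at $\nu+1$ points, each with law $p$. The construction does not depend on the loss, and $C$ depends only on $\nu$.*

**Proof** Say that a $\nu$-tuple of points *spans* $y$ if $\phi(y)$ is a combination of their features with coefficients in $[-1,1]$. Any list of at least $\nu$ points has $\nu$ entries that span the whole list. Indeed, take a basis of maximal volume among the features, apply Cramer's rule, and pad the basis to length $\nu$. This is the barycentric spanner of Awerbuch and Kleinberg (2008b).

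*Finding one piece.* Let $D\subseteq\mathcal Y$ be nonempty. Draw a point $Y$ and two $\nu$-tuples $\mathbf s,\mathbf x$, with all entries independent from $p(\cdot\mid D)$. By the fact above, used twice, the $2\nu+1$ points can be reordered so that $\mathbf x$ spans every entry of $\mathbf s$ and $\mathbf s$ spans $Y$. By exchangeability, this event has probability at least $c_1=1/(2\nu+1)!$.

Fix a value $\mathbf s_D$ for which its conditional probability is at least $c_1$. Let $F_D$ be the set of points of $D$ spanned by $\mathbf s_D$, and call $\mathbf x$ *good* if it spans every entry of $\mathbf s_D$. Then

$$p(F_D\mid D)\ge c_1,\qquad a_D:=\mathbb P(\mathbf x\text{ is good})\ge c_1.$$

Let $\Phi$ be the matrix with columns $\phi(x_i)$, and put $\omega(y)=\Phi^+\phi(y)$, where $\Phi^+$ is the pseudoinverse. For good $\mathbf x$ and $y\in F_D$, the equation $\Phi\omega=\phi(y)$ has a solution with entries in $[-\nu,\nu]$. So $\omega(y)$ solves it and has norm at most $\nu^{3/2}$.

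*Partitioning the cells.* In each cell of level $j$, start with $D$ equal to the cell and repeatedly replace $D$ by $D\setminus F_D$. By the lower bound on $p$, every cell is exhausted within $I\le CL'$ steps. The pieces $F_D$ partition $\mathcal Y$, and each point lies in at most $I$ of the sets $D$. Let $H_j$ consist of the functions that are linear in $\phi$ on each piece. Its dimension is at most $\nu IK_j$.

*The probe.* Select each set $D$ with probability $p(D)/I$, and draw $Y$ and the entries of $\mathbf x$ independently from $p(\cdot\mid D)$. Writing $o$ for the observed values, set

$$Z=\frac I{a_D}\,\mathbb I\{Y\in F_D,\ \mathbf x\text{ good}\}\Big(o(Y)-\sum_i\omega_i(Y)\,o(x_i)\Big).$$

With the remaining probability, set $Z=0$ and draw all points from the distribution proportional to $p(y)\big(1-\frac1I\sum_D\mathbb I\{y\in D\}\big)$. Every point then has law exactly $p$.

Given $Y=y\in F_D$, the set $D$ was selected with probability $1/I$. Therefore

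$$\mathbb E[Z\mid Y=y]=\ell(y)-\mathbb E\Big[\sum_i\omega_i(y)\ell(x_i)\ \Big|\ \mathbf x\text{ good}\Big].$$

The last term is linear in $\phi(y)$ on $F_D$, so the error is zero. When $\mathbf x$ is good, the difference in the definition of $Z$ cancels every linear function of $\phi$. Its second moment is thus at most $C(e_j^2+\sigma^2)$, and $\mathbb E[Z^2\mid Y=y]\le C(I/a_D)(e_j^2+\sigma^2)$. ∎

**Proof of Theorem 12** Run Algorithm 2 with one cluster, the given $J$, and the following changes:

- Form teams by Lemma 4 with $\nu$ in place of $m$, so that $M\rho_r\ge cQ$ for $r\le\nu$.
- For $j<J$, take $H_j$ from Lemma 15. Let $H_J$ consist of the functions that are linear in $\phi$ on each cell of level $J$.
- At level $j\ge1$, use the probe modulo $H_{j-1}$ from Lemma 15, with $\nu+1$ roles and one report per role. At level 0, use one noisy value at $Y\sim p$.

The choice $\gamma=1/(2T)$ gives the required lower bound on $p$. The bias and variance computations in the proof of Theorem 5 now give

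$$\bar b=Ce_J,\qquad\bar u=\frac{C(J+1)L'^{\,2}}{BQ}\sum_{j=0}^JK_j(e_{j-1}+\sigma)^2.$$

Every assigned point has law $p$. As in that proof, Lemma 1 bounds the network regret by $CQ\big(T\bar b+\sqrt{BT(\bar u+4)L'}\big)$, which gives the claim. ∎

**Proof of Corollary 13** Apply Theorem 12 to the grid and cells of Section 3, with the monomials of degree less than $m$ as features. Then $K_j\le2^{jk}$ and $e_j=C2^{-j\beta}$.

Let $J$ be the largest integer such that $h=2^{-J}$ satisfies $h^\beta>\varepsilon(\sigma)$. Then $J\le CL$, $h^{-k}\le QT$, and $\sigma^2h^{-k}\le QTh^{2\beta}$. Hence

$$\max_j(e_{j-1}+\sigma)\sqrt{K_j}\le C\big(1+(h^\beta+\sigma)h^{-k/2}\big)\le C\big(1+\varepsilon(\sigma)\sqrt{QT}\big),$$

which proves the upper bound.

Theorem 6 remains valid with noise, since agents could add the noise themselves. Because $\Lambda_{\mathcal V}(h)\le Qh^{-2\beta}$, taking $h=(QT)^{-1/k}$ gives $\varepsilon_{\mathcal V}\ge(QT)^{-\beta/k}$.

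For $\sigma>0$, we may also absorb the bump into the Gaussian noise. This replaces (8) by $Ce^2/\sigma^2$ times the number of points in cube $i$. The proof of Theorem 6 then applies with $Q/\sigma^2$ in place of $\Lambda(h)$, and yields $cQT\big(\sigma^2/(QT)\big)^{\beta/(2\beta+k)}$. ∎
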